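\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{booktabs,cite,algorithm,algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\bm{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Sliding-Mode Consensus from One Neighbor Exchange per Sample: Size-Independent Accuracy and Order Barriers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
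\maketitle

\begin{abstract}
Graph-proximal discretization removes chattering from sliding-mode consensus but turns every sample into a network-wide optimization. We study how accurately its trajectory can be reproduced in real time. For inputs of bounded variation, one warm-started primal--dual round per sample gives root-mean-square error $O(T_s^{2/3})$ on a fixed horizon, where $T_s$ is the sampling period. The bound is uniform over graphs of bounded degree, whatever their size or spectral gap. Explicit and boundary-layer implementations have order at most $1/2$. With a local filter, inputs of H\"older exponent $\gamma\le1/2$ give order $(1+2\gamma)/(2+2\gamma)$, up to a logarithm at $\gamma=1/2$. For pure planar sliding-mode coupling, these orders are optimal among uniformly stable, time-invariant realizations of fixed dimension that are linear near consensus. For merely bounded inputs, no deterministic realization with a fixed number of rounds, and of bits or continuously updated registers, exceeds order $1/2$.
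\end{abstract}

\begin{IEEEkeywords}
Dynamic average consensus, sliding modes, sampled-data systems, primal--dual optimization, lower bounds.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Robot teams and sensor networks often need collective quantities, such as a centroid, that no single agent can measure \cite{Kia}. In continuous time, discontinuous couplings track such quantities exactly \cite{Chen,Aldana}. They do so by transmitting forces instantly across every group of agents that agree. A sampled network moves information by only a few edges per period, so it is unclear how much of the ideal behavior survives in a large network.

Explicit discretizations of sign couplings chatter \cite{Doost}. Implicit discretization is the established remedy \cite{Acary,Zapf}, and it is first-order accurate for subgradient flows with inputs of bounded variation \cite{Rulla,NSV}. On a graph, however, an implicit step couples all agents. Choopojcharoen, Selim, Anjum, and Fidan \cite{Source} base a formation controller on this graph-proximal step and approximate it by primal--dual hybrid-gradient (PDHG) rounds \cite{CP}, fifty per sample in their experiments. Their finite-round theorem takes the inner-solve error as a hypothesis and multiplies it by $1+1/(T_s\alpha\lambda_2)$, where $\alpha$ is the linear gain and $\lambda_2$ the spectral gap. It leaves open what accuracy a fixed communication budget delivers.

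Bounds for time-varying optimization \cite{Simonetto} typically involve the drift of the optimal primal--dual pair. Here the multipliers jump whenever groups merge or split. Round bounds for static total-variation and density problems \cite{Jung,CHR} do not address the accumulation of errors over many samples. The closest algorithmic idea comes from mechanics, where artificial elasticity allows plastic flows to be integrated explicitly \cite{Hunke}; see \cite{BF} for convergence to the rigid limit. We are not aware of an earlier rate above $1/2$, uniform in the network, for an explicit realization, or of matching lower bounds.

The contributions are:
\begin{itemize}
\item \emph{One-round realization}: one PDHG round per sample, with a dual step proportional to $1/T_s$, follows the exact proximal trajectory with root-mean-square error $O(T_s^{2/3})$ on a fixed horizon. This holds for inputs of bounded variation, uniformly over bounded-degree graphs, however often the trajectory enters or leaves sliding. A local filter gives order $(1+2\gamma)/(2+2\gamma)$ for H\"older exponent $\gamma\le1/2$, up to a logarithm at $1/2$.

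\item \emph{Matching order barrier}: for pure planar sliding-mode coupling, no uniformly stable, time-invariant realization of fixed dimension that is linear near consensus improves these H\"older orders.

\item \emph{Memory barrier}: for merely bounded inputs and pure sliding-mode coupling, order $1/2$ is optimal among all deterministic realizations with a fixed number of rounds, and of bits or continuously updated registers. For scalar states, unlimited memory gives order one up to logarithms of the network size.
\end{itemize}

Sections~\ref{sec:problem}--\ref{sec:algorithm} set up the problem, a regularity estimate, and the algorithm. Section~\ref{sec:analysis} proves the upper bounds, Section~\ref{sec:limits} proves the barriers, and Section~\ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}\label{sec:problem}
\subsection{Notation}
The graph is undirected and connected, with $N\ge3$ agents, $M$ edges, and degrees at most $\nu$. Its incidence matrix $B$ and Laplacian $L=BB\tr$ act blockwise on vectors with blocks in $\R^m$, and $\norm B^2\le2\nu$. The Euclidean norm of a block is $\abs\cdot$. For both node and edge vectors we use $\ip xy=\frac1N\sum_ix_i\tr y_i$, so $\norm x$ is the root-mean-square size of a node vector. For a sequence, $\Delta z[k]=z[k]-z[k-1]$ and $\Var z=\sum_k\norm{\Delta z[k]}$.

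\subsection{Sampled graph-proximal model}
Let $Q\subset\R^m$ be compact and convex, with $0\in Q$ and $\abs q\le\beta$ on $Q$. Put $\mathcal Q=Q^M$ and
\begin{equation*}
 \Phi(x)=\max_{\lambda\in\mathcal Q}\ip{B\lambda}{x}.
\end{equation*}
The ball of radius $\beta$ gives the \emph{Euclidean coupling} $\Phi(x)=\frac\beta N\sum_{(i,j)}\abs{x_i-x_j}$. A cube gives componentwise signs. For $k=1,\ldots,K$, with $K\ge2$, the \emph{exact trajectory} is
\begin{equation}
 x[k]=\arg\min_z\ \frac{\norm{z-p[k]}^2}{2T_s}+\frac\alpha2\norm{B\tr z}^2+\Phi(z),
 \label{eq:exact}
\end{equation}
where $\alpha\ge0$ and $p[k]=x[k-1]+T_s\bigl(f[k]+F(x[k-1])\bigr)$. Here $f$ is an external input and $F$ is an optional feedback term. The Euclidean coupling with $F=0$ is the tracker of \cite[Sec.~IV-A]{Source}. The horizon is $t_f=KT_s$.

\subsection{Information and inputs}
\begin{assumption}[Information structure]\label{ass:info}
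Agent $i$ knows $x_i[0]$, the gains, and $\nu$. It reads $f_i[k]$ at sample $k$ and exchanges messages with its neighbors. The block $F_i$ depends only on the states of $i$ and its neighbors.
\end{assumption}

\begin{assumption}[Size of the data]\label{ass:data}
$F$ is $L_F$-Lipschitz. A constant $U\ge\beta$ bounds $\norm{F(x[0])-\alpha Lx[0]}$ and every $\norm{f[k]}$.
\end{assumption}

We write $f\in\mathrm{BV}$ if $\Var f\le U$, and $f\in\mathcal H_\gamma$, $0\le\gamma\le1$, if
\begin{equation*}
 \norm{f[k]-f[l]}\le U\bigl(\abs{k-l}/K\bigr)^\gamma\qquad(k\ne l).
\end{equation*}
Thus $\mathcal H_0$ imposes no regularity in time. Let $\ell=L_F+2\nu\alpha$. In Sections~\ref{sec:structure}--\ref{sec:analysis}, $C$ denotes constants that depend only on $\nu$, $\gamma$, and an upper bound for $\ell t_f$.

\subsection{Problem statement}
A \emph{realization} outputs $\hat x_i[k]$ at agent $i$ and sample $k$, using a fixed number of neighbor rounds per sample. Its error is
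\begin{equation*}
 \err=\max_{1\le k\le K}\norm{\hat x[k]-x[k]}.
\end{equation*}
It has \emph{order} $\rho$ on an input class if $\err=O(T_s^\rho)$ for fixed $t_f,U,\ell,\nu$, uniformly over graphs and data. We seek the largest possible order. Uniformity matters because estimates for a fixed graph may become informative only when $T_s$ is small compared with a negative power of $N$.

\section{Optimization Structure}\label{sec:structure}
\subsection{Multipliers and their gap}
Let $v=\Delta x/T_s$ and $H[k]=F(x[k-1])-\alpha Lx[k]$. Optimality in \eqref{eq:exact} means that some $\lambda[k]\in\mathcal Q$ satisfies
\begin{equation}
 v[k]=g[k]-B\lambda[k],\qquad \ip{B\lambda[k]}{x[k]}=\Phi(x[k]),
 \label{eq:kkt}
\end{equation}
where $g=f+H$. Equivalently,
\begin{equation*}
 (I+\alpha T_sL)v[k]=f[k]+(F-\alpha L)(x[k-1])-B\lambda[k].
\end{equation*}
Hence $\norm{v[k]}\le CU+\ell T_s\sum_{j<k}\norm{v[j]}$, and Gronwall's inequality gives $\norm{v[k]}\le CU$. It follows that $\norm{H[k]}$ and $\Var H$ are at most $CU$.

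Choose $\lambda[0]\in\mathcal Q$ attaining $\Phi(x[0])$. Extend $x$ and $\lambda$ as constants for $k\le0$ and for $k\ge K$, and set $g=B\lambda$ outside $\{1,\ldots,K\}$. Then \eqref{eq:kkt} holds on $\Z$. Define
\begin{equation*}
 \Gamma(j)=\sum_{k\in\Z}\bigl(\Phi(x[k+j])-\ip{B\lambda[k]}{x[k+j]}\bigr).
\end{equation*}
The terms are nonnegative, and finitely many are nonzero. Thus $\Gamma(j)$ is the total duality gap incurred by using each multiplier $j$ samples out of date.

\subsection{Regularity in time}
The multipliers may jump at every sample, but their gap grows slowly with the delay. For $1\le n\le K$, let
\begin{equation*}
 \Theta(n)=\begin{cases}
 (K/n)^{1/2-\gamma},&f\in\mathcal H_\gamma,\ \gamma<1/2,\\
 \log_2(2K/n),&f\in\mathcal H_{1/2},\\
 1,&f\in\mathrm{BV}\text{ or }f\in\mathcal H_\gamma,\ \gamma>1/2.
 \end{cases}
\end{equation*}
The next estimate is a discrete relative of Savar\'e's fractional regularity theory for evolution inequalities \cite{Savare}.

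\begin{lemma}[Gap of delayed multipliers]\label{lem:gap}
Under Assumption~\ref{ass:data}, for all $j\in\Z$ and $1\le n\le K$,
\begin{equation*}
 \Gamma(j)\le CT_sU^2\Theta(n)^2(j^2+n^2).
\end{equation*}
\end{lemma}

\begin{proof}
Define the bounded functions
\begin{equation*}
 P(j)=\sum_k\ip{g[k]-g[k-j]}{v[k]},\quad P^*(d)=\max_{\abs j\le d}\abs{P(j)}.
\end{equation*}

\emph{Step 1: $P^*$ controls the gap.} Fix $d\ge1$ and let $y[k]=x[k]-x[k-d]$. Since $y$ is finitely supported, $\sum_k\ip{\Delta y[k]}{y[k]}\ge0$. By \eqref{eq:kkt},
\begin{align}
 \Gamma(d)+\Gamma(-d)&=\sum_k\ip{B\lambda[k]-B\lambda[k-d]}{y[k]}\nonumber\\
 &\le\sum_k\ip{g[k]-g[k-d]}{y[k]}\nonumber\\
 &=T_s\sum_{j=0}^{d-1}\bigl(P(d-j)-P(-j)\bigr)\nonumber\\
 &\le2T_sd\,P^*(d).\label{eq:gapP}
\end{align}

\emph{Step 2: $P^*$ controls the oscillation of $v$.} The definition of $\Gamma$ gives
\begin{equation*}
 \Gamma(d)=d\bigl(\Phi(x[K])-\Phi(x[0])\bigr)-T_s\sum_{j=1}^d\sum_k\ip{B\lambda[k-j]}{v[k]}.
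\end{equation*}
Convexity gives $\Phi(x[k])-\Phi(x[k-1])\le T_s\ip{B\lambda[k]}{v[k]}$. Substituting this and $B\lambda=g-v$,
\begin{equation*}
 0\le\frac{\Gamma(d)}{T_s}\le\sum_{j=1}^d\Bigl(P(j)-\frac12\sum_k\norm{v[k]-v[k-j]}^2\Bigr).
\end{equation*}
For $2\pi/d\le\abs\xi\le\pi$ we have
\begin{equation}
 \frac1d\sum_{j=1}^d\abs{1-e^{\im j\xi}}^2\ge2-\frac{2\pi}{d\abs\xi}\ge1.
 \label{eq:tail}
\end{equation}
By Parseval's identity, the part of $v$ with time frequencies $\abs\xi\ge2\pi/d$ therefore has $\ell^2$ norm at most $\sqrt{2P^*(d)}$.

\emph{Step 3: closing the estimate.} If $f\in\mathrm{BV}$, set $f^\circ=0$. If $f\in\mathcal H_\gamma$, let $f^\circ$ be $f$ minus its affine interpolant between $k=1$ and $k=K$, extended by zero. In both cases $\Var(g-f^\circ)\le CU$ on $\Z$, so $g-f^\circ$ contributes at most $CU^2\abs j$ to $\abs{P(j)}$. Let
\begin{equation*}
 w(d)=\max_{1\le j\le d}\Bigl(\sum_k\norm{f^\circ[k]-f^\circ[k-j]}^2\Bigr)^{1/2}.
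\end{equation*}
In the H\"older case $w(d)\le CU\sqrt K\min\{1,d/K\}^\gamma$. Hence, in all cases,
\begin{equation}
 \sum_{l\ge0}\frac{w(2^ln)}{\sqrt{2^ln}}\le CU\Theta(n).
 \label{eq:dini}
\end{equation}
By \eqref{eq:tail}, the part of $f^\circ$ with $\abs\xi\ge2\pi/d$ has $\ell^2$ norm at most $w(d)$.

Let $\abs j\le d$. Split the frequencies into the band $\abs\xi\ge2\pi/d$, indexed by $l=0$, and the bands $2\pi/(2^ld)\le\abs\xi<4\pi/(2^ld)$, $l\ge1$. On band $l$, $\abs{1-e^{\im j\xi}}\le4\pi2^{-l}$. Cauchy--Schwarz on each band yields
\begin{equation*}
 P^*(d)\le CU^2d+18\sum_{l\ge0}2^{-l}w(2^ld)\sqrt{P^*(2^ld)}.
\end{equation*}
Let $A^2=\sup_{l\ge0}P^*(2^ln)/(2^ln)$, which is finite. Applying the last inequality with $d=n,2n,4n,\ldots$ and using \eqref{eq:dini} gives $A^2\le CU^2+CU\Theta(n)A$. Thus $A\le CU\Theta(n)$. Since $P^*$ is nondecreasing, $P^*(d)\le2A^2\max\{d,n\}$, and \eqref{eq:gapP} completes the proof.
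\end{proof}

\section{Distributed Discrete-Time Algorithm}\label{sec:algorithm}
\subsection{Per-agent laws}
Fix an integer filter length $n\ge1$ and the dual step $\sigma=1/(8\nu T_s)$. Starting from $\hat x[-1]=\hat x[0]=x[0]$, $\hat\lambda[0]=0$, and $\tilde f[0]=0$, set
\begin{align}
 \tilde f[k]&=\tilde f[k-1]+\tfrac1n\bigl(f[k]-\tilde f[k-1]\bigr),\label{eq:filter}\\
 \hat\lambda[k]&=\proj_{\mathcal Q}\bigl(\hat\lambda[k-1]\nonumber\\
 &\qquad\qquad+\sigma B\tr(2\hat x[k-1]-\hat x[k-2])\bigr),\label{eq:dual}\\
 \hat x[k]&=\hat x[k-1]+T_s\bigl(\tilde f[k]-B\hat\lambda[k]\bigr)\nonumber\\
 &\qquad\qquad+T_s(F-\alpha L)(\hat x[k-1]).\label{eq:primal}
\end{align}
The choice $n=1$ removes the filter. Both endpoints of an edge keep a copy of its dual variable, so each agent broadcasts one vector per sample (Algorithm~\ref{alg:agent}).

\begin{algorithm}[t]
 \caption{One sample of agent $i$}\label{alg:agent}
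 \small
 \begin{algorithmic}[1]
  \State exchange $\hat x_i[k-1]$ with the neighbors
  \State read $f_i[k]$ and update $\tilde f_i$ by \eqref{eq:filter}
  \State update $\hat\lambda_e$ on each incident edge by \eqref{eq:dual}
  \State update and output $\hat x_i[k]$ by \eqref{eq:primal}
 \end{algorithmic}
\end{algorithm}

\begin{remark}[Relation to the inner iteration]
Equations \eqref{eq:dual}--\eqref{eq:primal} are one round of the PDHG iteration of \cite{Source,CP} in the limit of a large primal step, with three changes. The dual step scales as $1/T_s$, the extrapolation is carried from one sample to the next, and the linear coupling is evaluated explicitly. One round does not solve \eqref{eq:exact} accurately, and the analysis never asks it to.
\end{remark}

\subsection{Energy inequality}
Let $\bar x[k]$ and $\bar\lambda[k]\in\mathcal Q$ be arbitrary comparison sequences. Define
\begin{gather*}
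 u=\hat x-\bar x,\qquad e=\hat\lambda-\bar\lambda,\qquad r=\Delta u/T_s+Be,\\
 E=\tfrac12\norm u^2+4\nu T_s^2\norm e^2.
\end{gather*}

\begin{lemma}[Energy inequality]\label{lem:energy}
For $k\ge1$,
\begin{align}
 &\Delta E[k]+2\nu T_s^2\norm{\Delta e[k]}^2+\tfrac12\norm{\Delta u[k-1]}^2\nonumber\\
 &\quad\le T_s^2\norm{\Delta r[k]}^2+T_s\ip{r[k]}{2u[k-1]-u[k-2]}\nonumber\\
 &\qquad+T_s\ip{Be[k]}{\bar x[k]-\Delta^2\bar x[k]}-8\nu T_s^2\ip{e[k]}{\Delta\bar\lambda[k]}.
 \label{eq:energy}
\end{align}
This also holds when $\mathcal Q$ is the whole space.
\end{lemma}

\begin{proof}
Test the projection in \eqref{eq:dual} against $\bar\lambda[k]$ and multiply by $T_s/\sigma=8\nu T_s^2$:
\begin{equation*}
 8\nu T_s^2\ip{\Delta\hat\lambda[k]}{e[k]}\le T_s\ip{Be[k]}{2\hat x[k-1]-\hat x[k-2]}.
\end{equation*}
On the left, write $\hat\lambda=e+\bar\lambda$ and use $2\ip{\Delta e}{e}=\Delta(\norm e^2)+\norm{\Delta e}^2$. On the right, write $\hat x=u+\bar x$. In the part containing $u$, substitute $T_sBe=T_sr-\Delta u$ and use
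\begin{multline*}
 -2\ip{\Delta u[k]}{2u[k-1]-u[k-2]}\\
 =\norm{u[k-1]}^2-\norm{u[k]}^2+\norm{\Delta^2u[k]}^2-\norm{\Delta u[k-1]}^2.
\end{multline*}
Finally, $\Delta^2u=T_s(\Delta r-B\Delta e)$ gives $\frac12\norm{\Delta^2u}^2\le T_s^2\norm{\Delta r}^2+2\nu T_s^2\norm{\Delta e}^2$.
\end{proof}

\section{Discrete-Time Convergence Analysis}\label{sec:analysis}
We compare the algorithm with a time average of the exact trajectory. Averaging slows the multipliers at the price of a duality gap, which Lemma~\ref{lem:gap} controls. We then verify that the algorithm converges without chattering under the exact-penalty condition.

\subsection{Size-independent accuracy}
\begin{theorem}[One-round realization]\label{thm:upper}
Suppose Assumptions~\ref{ass:info}--\ref{ass:data} hold and $f\in\mathrm{BV}$ or $f\in\mathcal H_\gamma$. Algorithm~\ref{alg:agent} with filter length $n\le K$ satisfies
\begin{equation}
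 \err\le CUT_s\Bigl(n\Theta(n)+\sqrt{K/n}\Bigr).
 \label{eq:upper}
\end{equation}
If $f\in\mathrm{BV}$, the algorithm without a filter satisfies \eqref{eq:upper} for every $1\le n\le K$.
\end{theorem}

\begin{proof}
For a bounded sequence on $\Z$, let $\bar z[k]=\sum_{j\ge0}c_jz[k-j]$, where $c_j=\frac1n(1-\frac1n)^j$. These weights form a distribution with mean below $n$ and variance below $n^2$, and $\Delta\bar z[k]=(z[k]-\bar z[k-1])/n$. Averaging the extended exact trajectory gives $\bar\lambda\in\mathcal Q$, $\Delta\bar x=T_s(\bar g-B\bar\lambda)$, and
\begin{equation}
 \begin{gathered}
 \norm{\Delta\bar\lambda}\le CU/n,\qquad\norm{\Delta^2\bar x}\le CUT_s/n,\\
 \norm{\bar x-x}\le CUT_sn.
 \end{gathered}
 \label{eq:averages}
\end{equation}
We apply Lemma~\ref{lem:energy} to these sequences. Note that $u[-1]=u[0]=0$ and $\norm e\le CU$.

Since $\hat\lambda\in\mathcal Q$ and $\Phi$ is convex,
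\begin{align*}
 \sum_{k=1}^K\ip{Be[k]}{\bar x[k]}
 &\le\sum_{k=1}^K\bigl(\Phi(\bar x[k])-\ip{B\bar\lambda[k]}{\bar x[k]}\bigr)\\
 &\le\sum_{j,j'\ge0}c_jc_{j'}\Gamma(j'-j)\\
 &\le CT_sU^2n^2\Theta(n)^2,
\end{align*}
by Lemma~\ref{lem:gap}. Let $Y=UT_s(n\Theta(n)+\sqrt{K/n})$. The same estimate holds for every partial sum, because the gap terms are nonnegative. With \eqref{eq:averages}, it shows that $E[0]$ and every partial sum of the last line of \eqref{eq:energy} are at most $CY^2$.

It remains to bound $r$. We have $\norm{r[0]}\le CU$, and for $k\ge1$,
\begin{align*}
 r[k]&=\tilde f[k]+(F-\alpha L)(\hat x[k-1])-\bar g[k]\\
 &=(F-\alpha L)(\hat x[k-1])-\bar H[k]\\
 &\qquad+(1-\tfrac1n)^k\bigl(H[0]-B\lambda[0]\bigr).
\end{align*}
By \eqref{eq:averages} and $\norm v\le CU$, the first difference in the last expression has norm at most $\ell(\norm{u[k-1]}+CUT_sn)$. Set $m_k=\max_{j\le k}\norm{u[j]}$ and $R_k=T_s\sum_{j=0}^k\norm{r[j]}$. Then
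\begin{equation}
 R_k\le CUT_sn+\ell T_s\sum_{j=0}^{k-1}m_j.
 \label{eq:R}
\end{equation}
If the algorithm has no filter, $r[k]$ contains the additional term $f[k]-\sum_{j<k}c_jf[k-j]$. For $f\in\mathrm{BV}$, the norms of these terms sum to at most $2Un$, so \eqref{eq:R} still holds.

Summing \eqref{eq:energy} now gives $\frac12m_k^2\le4R_k^2+3R_km_k+CY^2$, and hence $m_k\le C(R_k+Y)$. By \eqref{eq:R} and Gronwall's inequality, $m_K\le CY$. Adding $\norm{\bar x-x}$ proves \eqref{eq:upper}.
\end{proof}

\begin{corollary}[Orders of accuracy]\label{cor:orders}
Under the same assumptions, $\err/(CUt_f)$ is at most
\begin{enumerate}
 \item $K^{-2/3}$ for $f\in\mathrm{BV}$, with no filter;
 \item $K^{-(1+2\gamma)/(2+2\gamma)}$ for $f\in\mathcal H_\gamma$, $\gamma<1/2$, with $n=\lceil K^{\gamma/(1+\gamma)}\rceil$;
 \item $K^{-2/3}(\log_22K)^{1/3}$ for $f\in\mathcal H_{1/2}$, with $n=\lceil K^{1/3}(\log_22K)^{-2/3}\rceil$;
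 \item $K^{-2/3}$ for $f\in\mathcal H_\gamma$, $\gamma>1/2$, with $n=\lceil K^{1/3}\rceil$.
\end{enumerate}
\end{corollary}

Each case follows by substitution in \eqref{eq:upper}, with $n=\lceil K^{1/3}\rceil$ in the first. In that case $\err\le CUt_f^{1/3}T_s^{2/3}$, and the algorithm needs no knowledge of $N$, $\lambda_2(L)$, $U$, or the horizon.

\subsection{Exact convergence in the sliding regime}
Let $\Pi$ subtract the network average. The next statement is a perturbed form of PDHG convergence \cite{CP}. Its gain condition is that of \cite[Lemma~1]{Source}.

\begin{proposition}[Absence of chattering]\label{prop:exact}
Consider the Euclidean coupling with $F=0$, no filter, and $\nu\alpha T_s\le1/8$. On an infinite horizon, suppose that $\Var f<\infty$ and $\sup_k\sqrt N\norm{\Pi f[k]}<\beta\sqrt{\lambda_2(L)}$. Then, from every initial state, $\hat x[k]$ and $x[k]$ have the same average, $\Pi\hat x[k]\to0$, and $B\hat\lambda[k]-\Pi f[k]\to0$.
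\end{proposition}

\begin{proof}
The averages agree because $\one\tr B=0$. Take $\bar x=(I-\Pi)\hat x$ and $\bar\lambda=B\tr L^+f$. Then $B\bar\lambda=\Pi f$, $\Var\bar\lambda<\infty$, and all blocks of $\bar\lambda$ have norm at most some $\beta'<\beta$. For $k\ge1$, $r[k]=-\alpha Lu[k-1]$.

Because $\alpha T_s\norm L\le1/4$, each of the first two terms on the right of \eqref{eq:energy} is at most $\norm{\Delta u[k-1]}^2/16$ for $k\ge2$. The third vanishes and the fourth is absolutely summable. Hence $u$ is bounded, $\Delta u\to0$, and $\Delta\hat\lambda\to0$.

By \eqref{eq:dual}--\eqref{eq:primal}, any limit point $(u,\lambda)$ of $(u[k],\hat\lambda[k])$ satisfies $\ip{B\lambda}u=\Phi(u)$ and $B\lambda+\alpha Lu=B\bar\lambda[\infty]$. Pairing with $u$ gives $\Phi(u)\le(\beta'/\beta)\Phi(u)$. Thus $u$ is constant across agents, and it is zero because its average is zero. Finally, $Be=r-\Delta u/T_s\to0$.
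\end{proof}

\section{Limits of Implementation}\label{sec:limits}
Throughout this section the coupling is Euclidean and \emph{pure}, meaning $\alpha=0$ and $F=0$. We write $\tau=\beta T_s$. Paths and cycles are oriented so that $(B\tr x)_j=x_{j+1}-x_j$. Scalar examples apply to every $m$ by using one coordinate axis. Table~\ref{tab:orders} collects the results.

\begin{table}[t]
 \centering
 \caption{Best order of accuracy for pure planar coupling}
 \label{tab:orders}
 \footnotesize
 \setlength{\tabcolsep}{4pt}
 \begin{tabular}{@{}lccc@{}}
  \toprule
  Realizations & $\mathcal H_0$ & $\mathcal H_\gamma$, $\gamma\le1/2$ & $\mathrm{BV}$\\
  \midrule
  Explicit or boundary layer & $\le\frac12$ & $\le\frac12$ & $\le\frac12$\\[3pt]
  Linear near consensus & $\frac12$ & $\frac{1+2\gamma}{2+2\gamma}$ & in $[\frac23,\frac34]$\\[3pt]
  Finite memory & $\frac12$ & $\ge\frac{1+2\gamma}{2+2\gamma}$ & $\ge\frac23$\\
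  \bottomrule
 \end{tabular}\\[2pt]
 {\scriptsize A logarithmic factor is omitted at $\gamma=1/2$.}
\end{table}

\subsection{Explicit and boundary-layer laws}
The usual implementations are $\Delta\hat x[k]=T_s(f[k]-B\psi_\mu(B\tr\hat x[k-1]))$ with $\hat x[0]=x[0]$, where $\psi_\mu(y)=\beta y/\max\{\mu,\abs y\}$ on each edge and $\psi_0(0)=0$. A wide layer diffuses slowly, as in \cite{OT}, and a narrow layer locks into chattering.

\begin{proposition}\label{prop:layer}
For every $K\ge100$ and $\mu\ge0$, there are a cycle and an initial state for which this law, with $f=0$, has $\err\ge\beta\sqrt{t_fT_s}/30$.
\end{proposition}

\begin{proof}
Take an even $N\in[9\sqrt K,10\sqrt K]$ and $z_j=\frac{\tau\sqrt K}{10}\cos(2\pi j/N)$. Its edge differences are below $\tau$, and its Laplacian eigenvalue is at most $1/(2K)$.

If $\mu\ge\tau$, start at $z$. The law stays linear and $\norm{\hat x[K]}\ge\norm z/2$. If $\mu<\tau$, start at $z_j+(-1)^j\tau$. All edges stay saturated and $\hat x_j[k]=z_j+(-1)^{j+k}\tau$, so $\norm{\hat x[K]}\ge\norm z$.

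On a cycle, $\Phi(x)\ge2\beta\norm x/N$ for scalar $x$ of zero mean. Pairing \eqref{eq:kkt} with $x[k]$ shows that $\norm{x[k]}\le\max\{0,\norm{x[k-1]}-2\tau/N\}$. Both initial states have norm at most $\tau\sqrt K/5\le2\tau K/N$, so $x[K]=0$. Finally, $\norm z/2\ge\tau\sqrt K/30$.
\end{proof}

\subsection{Realizations that are linear near consensus}
Splitting methods for \eqref{eq:exact} are linear until a projection becomes active. The following assumption describes this structure without fixing the method. We identify $\R^2$ with $\mathbb C$.

\begin{assumption}[Stable linear regime]\label{ass:linear}
On every cycle with $x[0]=0$, there is a causal complex-linear system with input $f$ and outputs $x^{\rm lin}$ and $y$, invariant under time shifts and rotations of the cycle. The realization outputs $x^{\rm lin}$ whenever all entries of $y$ have modulus at most $\beta$ throughout the horizon. Moreover, there are $b,\kappa\ge1$ such that, in every nonconstant spatial mode $e^{\im sj}$:
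\begin{enumerate}
 \item the unit impulse responses of $x^{\rm lin}/T_s$ and of the entries of $y$ obey a common linear recurrence of order $b$ and are bounded by $\kappa$;
 \item the unit step responses of the entries of $y$ are bounded by $\kappa/\abs{e^{\im s}-1}$.
\end{enumerate}
\end{assumption}

The coefficients may depend on $N$, $K$, and $T_s$, but $b$ and $\kappa$ may not. Condition~2 bounds the overshoot relative to the multiplier that balances the step.

Algorithm~\ref{alg:agent} satisfies Assumption~\ref{ass:linear} with $b=4$ and $\kappa=3$. Indeed, remove the projection and let $y=\hat\lambda$. Each mode has four states. For an unfiltered impulse, Lemma~\ref{lem:energy} with $\bar x=\bar\lambda=0$ gives $E\le2T_s^2$. For an unfiltered step $f=B\bar\lambda$, with $\bar\lambda$ in the same mode and $\bar x=0$, it gives $E\le6\nu T_s^2\norm{\bar\lambda}^2$, so $\norm{\hat\lambda}\le3\norm{\bar\lambda}$. The filter only averages these responses.

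\begin{lemma}[A nonresonant frequency]\label{lem:frequency}
Fix a linear recurrence of order $b$ and $0<\Omega\le1$. There is $\omega\in[\Omega,2\Omega]$ such that every solution $h$ bounded by $\kappa$ satisfies $\abs{\sum_{j=0}^{k-1}h_je^{-\im\omega j}}\le C_b\kappa/\Omega$ for all $k$, where $C_b$ depends only on $b$.
\end{lemma}

\begin{proof}
The series $R_k(z)=\sum_{j\ge0}h_{k+j}z^j$ equal $p_k(z)/q(z)$, where $\deg p_k<b$, $\deg q\le b$, and $q$ depends only on the recurrence. Among $b+1$ equally spaced frequencies in $[\Omega,2\Omega]$, one has $z_0=e^{-\im\omega}$ at distance at least $\delta=\Omega/(4b)$ from every root of $q$.

For $z=(1-\delta t)z_0$ with $1\le t\le2$, we have $\abs{R_k(z)}\le\kappa/\delta$ and $\abs{q(z)}\le3^b\abs{q(z_0)}$. Thus $\abs{p_k(z)}\le3^b\abs{q(z_0)}\kappa/\delta$. A polynomial in $t$ of degree below $b$ is bounded at $t=0$ by a constant, depending only on $b$, times its maximum on $[1,2]$. This bounds $\abs{R_k(z_0)}$ by a constant times $\kappa/\Omega$. The partial sum equals $R_0(z_0)-z_0^kR_k(z_0)$.
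\end{proof}

The next proof uses the classical fact that dither smooths a relay \cite{Zames}. We choose a dither that unlocks every edge of the exact system but leaves the realization in its linear regime.

\begin{theorem}[Order barrier]\label{thm:linear}
Let $m=2$ and $0\le\gamma\le1$, and suppose Assumption~\ref{ass:linear} holds. There are $c>0$ and $K_0$, depending only on $b$ and $\kappa$, such that for every $K\ge K_0$ some cycle and some $f\in\mathcal H_\gamma$ with $U=\beta$ give
\begin{equation*}
 \err\ge c\,\beta t_f\,K^{-(1+2\gamma)/(2+2\gamma)}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $\Omega=K^{-\gamma/(1+\gamma)}$ and $c_0=\frac18\min\{1,1/(C_b\kappa)\}$. Set
\begin{equation*}
 a=\tfrac12\tau c_0^2\Omega,\qquad N=\bigl\lceil2\pi\sqrt{\beta t_f/a}\,\bigr\rceil,\qquad q=2\pi/N.
\end{equation*}
Then $q$ lies between $\frac12$ and $1$ times $\sqrt{a/(\beta t_f)}=c_0\sqrt{\Omega/(2K)}$. In particular $q\le c_0\Omega$, so some multiple $s$ of $q$ lies in $[c_0\Omega,2c_0\Omega]$. Choose $\omega$ by Lemma~\ref{lem:frequency} for the mode $s$, and define
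\begin{equation*}
 \lambda^\circ_j[k]=\beta e^{\im(sj+\omega k)},\qquad x^\circ_j[k]=\frac{a\,e^{\im(sj+\omega k)}}{e^{\im s}-1}.
\end{equation*}
Since $B\tr x^\circ=(a/\beta)\lambda^\circ$, this is an exact trajectory for the input $f^{\rm d}=\Delta x^\circ/T_s+B\lambda^\circ$. From $s/2\le\abs{e^{\im s}-1}\le s$ we get $\norm{x^\circ}\le c_0\tau$ and $\norm{f^{\rm d}}\le4c_0\beta\Omega$. Also
\begin{equation*}
 \norm{f^{\rm d}[k]-f^{\rm d}[l]}\le8c_0\beta\Omega(\Omega\abs{k-l})^\gamma\le\beta(\abs{k-l}/K)^\gamma.
\end{equation*}
Let $G_j=\beta\abs{e^{\im q}-1}e^{\im qj}/(2\kappa)$, which is constant in time. We compare the inputs $G$ and $G+f^{\rm d}$ from $x[0]=0$. Both belong to $\mathcal H_\gamma$ with $U=\beta$.

\emph{The realization barely distinguishes them.} Condition~2 and Lemma~\ref{lem:frequency} bound the contributions of $G$ and $f^{\rm d}$ to $y$ by $\beta/2$ each. Both runs are therefore linear. By the same lemma, their outputs differ by at most $\tau/2$.

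\emph{The exact trajectories separate.} The input $G$ is balanced by a multiplier of modulus $\beta/(2\kappa)$, so its exact trajectory is zero. For $G+f^{\rm d}$, first start at $x^\circ[0]$ and write the trajectory as $x^\circ+u$. Then $u[0]=0$ and $G-\Delta u[k]/T_s\in\partial D_k(u[k])$, where
\begin{equation*}
 D_k(z)=\Phi(x^\circ[k]+z)-\Phi(x^\circ[k])-\ip{B\lambda^\circ[k]}z.
\end{equation*}
Every edge difference of $x^\circ$ has modulus $a$, so $0\le D_k(z)\le\beta\norm{B\tr z}^2/(2a)$. The subgradient inequality gives
\begin{equation*}
 \tfrac12\Delta\bigl(\norm{u[k]-z}^2\bigr)\le T_s\ip G{u[k]-z}+T_sD_k(z).
\end{equation*}
Take $z=t_fG/2$ and sum over $k$. Since $\norm{B\tr z}\le q\norm z$ and $\beta t_fq^2\le a$,
\begin{equation*}
 t_f\norm G\max_k\norm{u[k]}\ge t_f\ip Gz-\norm z^2=\tfrac14t_f^2\norm G^2.
\end{equation*}
Hence $\max_k\norm{u[k]}\ge\beta t_fq/(16\kappa)\ge c_1\tau\sqrt{\Omega K}$, with $c_1=c_0/(48\kappa)$. Proximal maps are nonexpansive, so the trajectory started at zero stays within $2c_0\tau$ of $u$.

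One of the two runs therefore has $\err\ge\frac\tau2(c_1\sqrt{\Omega K}-1)$. Since $\Omega K=K^{1/(1+\gamma)}\ge\sqrt K$, the claim follows.
\end{proof}

Theorem~\ref{thm:linear} matches cases~2 and~3 of Corollary~\ref{cor:orders}, the latter up to its logarithm. Since $\mathcal H_1\subset\mathrm{BV}$, it also rules out any order above $3/4$ for $\mathrm{BV}$ inputs in this class.

\subsection{Arbitrary realizations with finite memory}
We now drop linearity, stability, and time invariance.

\begin{assumption}[Finite memory]\label{ass:memory}
Each agent keeps a memory in $\{0,1\}^b$, or each keeps a memory in $\R^b$, and its output is a function of that memory. At every sample, its new memory is a deterministic function of the old memories and current inputs of the agents within distance $J\ge1$. In the real case, this function is continuous.
\end{assumption}

The functions may depend on the agent, the sample, and the graph. Messages and computation within a sample are unrestricted. Algorithm~\ref{alg:agent} and the $J$-round iteration of \cite{Source} are covered, after enlarging $J$ by a constant factor if necessary.

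In the construction below, a distant input selects one entry of a data stream that is too long to store. The exact system records that entry immediately. We use the Borsuk--Ulam theorem as in nonlinear approximation \cite{DHM}: a continuous map from the boundary of a centered cube in $\R^d$ to $\R^{d-1}$ takes equal values at some pair of opposite points.

\begin{theorem}[Memory barrier]\label{thm:memory}
There are absolute constants $c,C_0>0$ with the following property. Under Assumption~\ref{ass:memory}, for every $K\ge C_0bJ$ there are a path, an initial state, and inputs with $\abs{f_i[k]}\le2\beta$ such that
\begin{equation*}
 \err\ge c\,(bJ)^{-6}\,\beta\sqrt{t_fT_s}.
\end{equation*}
\end{theorem}

\begin{proof}
\emph{Step 1: elementary moves.} Use scalar inputs $f[k]=\beta B\one+\delta[k]/T_s$ with $\abs{\delta_j[k]}\le\tau$. With $\pi=T_s(\beta\one-\lambda)$, condition \eqref{eq:kkt} shows that a nondecreasing vector $x[k]$ is the exact update if
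\begin{equation*}
 x_j[k]=x_j[k-1]+\delta_j[k]+\pi_{j-1}-\pi_j,
\end{equation*}
where $0\le\pi_j\le2\tau$, $\pi_0=\pi_N=0$, and $\pi_j=0$ whenever $x_{j+1}[k]>x_j[k]$. Two moves are therefore available, provided the result is nondecreasing.

A \emph{free move} adds $\delta$. A \emph{merge} replaces $x[k-1]+\delta$ on an interval of agents by its mean. The $\pi_j$ of a merge are the partial sums of the deviations from that mean. Suppose the interval has at most $S$ agents, whose values have range at most $D'$. Then either of the following inputs produces a merge if its size is at most $\tau$:
\begin{itemize}
 \item a \emph{squeeze}, equal to $SD'$ at the left end and $-SD'$ at the right end, which preserves the mean;
 \item a \emph{kick}, equal to $S^2D'$ at the left end.
\end{itemize}

\emph{Step 2: the two runs.} Set
\begin{gather*}
 R=2b+1,\qquad W=4(R+1)J+2,\qquad S=4W,\\
 \eta=\frac{\tau}{200S^4},\quad D=\eta S^2,\quad\Lambda=100SD,\quad\delta_0=\frac{\eta}{8S}.
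\end{gather*}
The path has $Z=\lfloor\sqrt{K/(4S)}\rfloor$ consecutive blocks of $2W$ agents, and $C_0$ is chosen so that $Z\ge2$. Block $i$ starts at the value $i\Lambda$. We construct two runs in episodes, maintaining these properties between episodes:
\begin{itemize}
 \item all memories agree in the two runs;
 \item both exact states are nondecreasing, and each block has range at most $D$;
 \item block $i$ has mean $i\Lambda+a_i$ in the first run and $i\Lambda$ in the second, with $\abs{a_{i+1}-a_i}\le D$.
\end{itemize}

Episodes alternately pair the blocks $(1,2),(3,4),\ldots$ and $(2,3),(4,5),\ldots$. Unpaired blocks receive $\delta=0$. Number the agents of a pair $1,\ldots,S$. The episode uses indices $k^*\in\{1,\ldots,R\}$ and $j^*\in\{W+1,\ldots,2W\}$ and an array with $\abs{\theta_{j,l}}\le1/4$, which vanishes unless $W<j\le2W$ and $1\le l\le R$. It has four stages.
\begin{enumerate}
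 \item[(a)] Squeeze the pair, with $D'=2\Lambda$.
 \item[(b)] For $l=1,\ldots,R+1$, use two samples. In the first, make the free move $\delta_j=\eta(j+\theta_{j,l}-\theta_{j,l-1})$. In the second, kick the pair with $D'=D$ if $l=k^*$, and otherwise wait.
 \item[(c)] Squeeze $\{1,\ldots,j^*\}$ and $\{j^*+1,\ldots,S\}$ separately, with $D'=D$.
 \item[(d)] Translate each block by the amount that restores its mean to $i\Lambda$ in the second run.
\end{enumerate}
Only $\theta$ differs between the runs.

The displacements in (b) are nondecreasing in $j$, and the range of the pair stays below $D$ during (b) and (c). In those stages, its agents remain within $3SD$ of its initial mean. The means of adjacent pairs or unpaired blocks are more than $\Lambda$ apart, so their order is preserved. Stage (d) moves the two blocks apart. All displacements are at most $\tau$, so Step~1 applies.

\emph{Step 3: what the exact system records.} The total input to the pair does not depend on $\theta$, because the terms in (b) telescope. After (b), the values in the pair are $\eta((R+1-k^*)j-\theta_{j,k^*})$ plus a common constant. For $W<j\le2W$, define
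\begin{equation*}
 \xi_{j,l}=\frac1S\sum_{i}\theta_{i,l}-\frac1{S-j}\sum_{i>j}\theta_{i,l}.
\end{equation*}
After (c), the mean of the right block minus the mean of the pair equals $\eta\xi_{j^*,k^*}$ plus a quantity independent of $\theta$.

The linear map $\theta\mapsto\xi$ is invertible. Indeed, $\sum_i\theta_{i,l}=S\xi_{2W,l}$ and $\sum_{i>j}\theta_{i,l}=(S-j)(\xi_{2W,l}-\xi_{j,l})$. These formulas give $\max\abs\theta\le4S\max\abs\xi$. Thus every $\xi$ in the cube of half-width $1/(16S)$ in $\R^{WR}$ is allowed.

\emph{Step 4: what the realization forgets.} During (b), information travels at most $2(R+1)J<W/2$ edges. The array $\theta$ can therefore affect at most $2W$ agents, and none of them is affected by any kick or by the array of another pair. At the end of (b), their memories are a function of $\xi$ with at most $2Wb<WR$ bits or real coordinates.

For bits, two vertices of the cube give equal memories. For real registers, two opposite points of its boundary do, by Borsuk--Ulam. In both cases we can label the two points $\xi,\xi'$ and choose $j^*,k^*$ so that
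\begin{equation*}
 \xi_{j^*,k^*}-\xi'_{j^*,k^*}=1/(8S).
\end{equation*}
Use $\xi$ in the first run and $\xi'$ in the second, independently for each pair. All memories then agree after the episode. By Step~3, each pair of differences is updated by
\begin{equation}
 (a_i,a_{i+1})\mapsto\frac{a_i+a_{i+1}}2\,(1,1)+(-\delta_0,\delta_0).
 \label{eq:bias}
\end{equation}

\emph{Step 5: accumulation.} Let $a_i^*=2\delta_0(i-\frac{Z+1}2)$ and $w=a-a^*$. Then $\sum_iw_i=0$, and \eqref{eq:bias} replaces $w$ by its pairwise averages. After the first episode, adjacent differences of $w$ vanish within pairs and are at most $4\delta_0$ in modulus elsewhere. In each later episode, every new nonzero difference is half the sum of at most two old ones. Hence $\abs{a_{i+1}-a_i}\le6\delta_0\le D$ always, which closes the induction of Step~2.

Each episode after the first lowers $\sum_iw_i^2$ by
\begin{equation*}
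 \frac12\sum_i(w_{i+1}-w_i)^2\ge\frac1{2Z^2}\sum_iw_i^2.
\end{equation*}
After $1+3Z^2$ episodes, $\sum_iw_i^2\le\frac14\sum_i(a_i^*)^2$, so the root-mean-square value of $a$ is at least $\delta_0Z/4$. An episode takes at most $S$ samples, so this happens within $K$ samples; set $\delta=0$ afterward. The two runs have the same output at that time, and one of them has $\err\ge\delta_0Z/8$. Since $\delta_0=\tau/(1600S^5)$ and $S=O(bJ)$, the theorem follows.
\end{proof}

\subsection{Unlimited memory}
The barrier in Theorem~\ref{thm:memory} is not caused by the speed of communication alone. The following estimate adapts the $L^p$ cutoff method for the total-variation flow \cite{BCN}.

\begin{proposition}\label{prop:unlimited}
Let $m=1$, and let the agents know the graph and have unlimited memory and message length. With one round per sample, they can achieve $\abs{\hat x_i[k]-x_i[k]}\le7\nu\tau(1+\ln N)\ln N$ for all agents, samples, and inputs.
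\end{proposition}

\begin{proof}
The agents forward all data. At sample $k$, agent $o$ runs \eqref{eq:exact} with the data it has not received replaced by zero. Let $u$ and $e$ be the resulting state and multiplier differences. On each edge, $\abs e\le2\beta$ and $e\,(B\tr u)\ge0$.

Let $\chi^n_i=\max\{0,1-\operatorname{dist}(o,i)/n\}$ for $n<N$, and $\chi^n=\one$ for $n\ge N$. For $1\le n\le k$ and $l=k+1-n$, we have $\Delta u[l]=-T_sBe[l]$ on the support of $\chi=\chi^n$. Multiply by $\chi_i^p\psi_i$ and sum over $i$, where $p=2\ln N$ and $\psi_i=\abs{u_i[l]}^{p-2}u_i[l]$. On an edge with $\chi_i\ge\chi_j$,
\begin{equation*}
 \chi_i^p\psi_i-\chi_j^p\psi_j=\chi_j^p(\psi_i-\psi_j)+(\chi_i^p-\chi_j^p)\psi_i.
\end{equation*}
The first term is dissipative, and the second has modulus at most $(p/n)\abs{\chi_iu_i[l]}^{p-1}$. In the unnormalized $p$-norm, H\"older's inequality gives
\begin{equation*}
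 \norm{\chi^nu[l]}_p\le\norm{\chi^nu[l-1]}_p+2\nu\tau pN^{1/p}/n.
\end{equation*}
The last term is at most $7\nu\tau(\ln N)/n$ and is absent for $n\ge N$. Iterate over $n$, using $\chi^n\le\chi^{n+1}$ and $\chi^ku[0]=0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A graph-proximal estimator can be realized without solving any of its proximal problems accurately. For inputs of bounded variation, one properly scaled primal--dual round per sample has order $2/3$ on a fixed horizon, uniformly over bounded-degree networks. For pure planar coupling and H\"older exponents up to $1/2$, its filtered version has the best order permitted by Assumption~\ref{ass:linear}, up to a logarithm at $1/2$. For merely bounded inputs, it has the best order permitted by Assumption~\ref{ass:memory}.

These accuracy bounds are root-mean-square bounds, and the barriers use trajectories that leave consensus. We have not analyzed the complete formation loop of \cite{Source}. For inputs of bounded variation, the optimal order remains open: it lies between $2/3$ and $3/4$ under Assumption~\ref{ass:linear}, and other finite-memory realizations might do better.

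\begin{thebibliography}{99}
\bibitem{Kia} S.~S. Kia, B.~Van Scoy, J.~Cort\'es, R.~A. Freeman, K.~M. Lynch, and S.~Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' \emph{IEEE Control Syst. Mag.}, vol.~39, no.~3, pp.~40--72, 2019.
\bibitem{Chen} F.~Chen, Y.~Cao, and W.~Ren, ``Distributed average tracking of multiple time-varying reference signals with bounded derivatives,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~12, pp.~3169--3174, 2012.
\bibitem{Aldana} R.~Aldana-L\'opez, ``Abstract homogeneous chains: A Lyapunov framework for high-order sliding modes in multi-agent systems,'' arXiv:2609.12250, 2026.
\bibitem{Doost} M.~Doostmohammadian and S.~Pequito, ``Low-bit distributed constrained optimization with application to optimal scheduling and allocation,'' arXiv:2610.24431, 2026.
\bibitem{Acary} V.~Acary and B.~Brogliato, ``Implicit Euler numerical scheme and chattering-free implementation of sliding mode systems,'' \emph{Syst. Control Lett.}, vol.~59, no.~5, pp.~284--293, 2010.
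\bibitem{Zapf} M.~Zapf, B.~Andritsch, L.~Fridman, and M.~Horn, ``Implicit discretization of PID-like sliding-mode control with third-order output accuracy,'' arXiv:2611.17863, 2026.
\bibitem{Rulla} J.~Rulla, ``Error analysis for implicit approximations to solutions to Cauchy problems,'' \emph{SIAM J. Numer. Anal.}, vol.~33, no.~1, pp.~68--87, 1996.
\bibitem{NSV} R.~H. Nochetto, G.~Savar\'e, and C.~Verdi, ``A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations,'' \emph{Comm. Pure Appl. Math.}, vol.~53, no.~5, pp.~525--589, 2000.
\bibitem{Source} T.~Choopojcharoen, E.~Selim, R.~Anjum, and B.~Fidan, ``Distributed geometric optimization and control of rigid differential-drive formations from relative-position measurements,'' arXiv:2611.07163, 2026.
\bibitem{CP} A.~Chambolle and T.~Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, no.~1, pp.~120--145, 2011.
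\bibitem{Simonetto} A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol.~108, no.~11, pp.~2032--2048, 2020.
\bibitem{Jung} A.~Jung, ``On the complexity of sparse label propagation,'' arXiv:1804.09597, 2018.
\bibitem{CHR} A.~B. Christiansen, I.~van der Hoog, and E.~Rotenberg, ``Local density and its distributed approximation,'' arXiv:2411.12694, 2024.
\bibitem{Hunke} E.~C. Hunke and J.~K. Dukowicz, ``An elastic--viscous--plastic model for sea ice dynamics,'' \emph{J. Phys. Oceanogr.}, vol.~27, no.~9, pp.~1849--1867, 1997.
\bibitem{BF} J.-F. Babadjian and G.~A. Francfort, ``A note on the derivation of rigid-plastic models,'' \emph{Nonlinear Differ. Equ. Appl.}, vol.~23, art.~37, 2016.
\bibitem{Savare} G.~Savar\'e, ``Weak solutions and maximal regularity for abstract evolution inequalities,'' \emph{Adv. Math. Sci. Appl.}, vol.~6, pp.~377--418, 1996.
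\bibitem{OT} A.~Olshevsky and J.~N. Tsitsiklis, ``A lower bound for distributed averaging algorithms on the line graph,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~11, pp.~2694--2698, 2011.
\bibitem{Zames} G.~Zames and N.~A. Shneydor, ``Dither in nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, no.~5, pp.~660--667, 1976.
\bibitem{DHM} R.~A. DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, pp.~469--478, 1989.
\bibitem{BCN} G.~Bellettini, V.~Caselles, and M.~Novaga, ``The total variation flow in $\R^N$,'' \emph{J. Differential Equations}, vol.~184, no.~2, pp.~475--525, 2002.
\end{thebibliography}

\end{document}
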